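# False Alarm Control without Weak Dependence: Online Detection of High-Dimensional Covariance Changes in Linear Processes with Log-Sobolev Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online detection of a change $\Delta$ in the covariance matrix of $p$-dimensional observations that are linear in independent innovations. The innovations may be non-Gaussian, but must satisfy a logarithmic Sobolev inequality with a known constant. We construct a stopping rule whose average run length (ARL) is at least $\gamma$ for every covariance-stationary process of this kind and every $p$. This guarantee is nonasymptotic and restricts neither temporal nor spatial dependence.

If the data have an unknown finite dependence range $M$, the expected detection delay (EDD) is at most a constant times $\{\operatorname{tr}(\Omega)\sqrt{\log\gamma}+\|\Omega\|\log\gamma\}/\|\Delta\|_F^2$, plus a term polynomial in $M$, $\log\gamma$ and $\log p$, provided that as many observations precede the change. Here $\Omega$ is the sum of the squared autocovariance matrices. For covariance matrices of bounded operator norm and $\|\Delta\|_F^2\ge\rho$, we prove a matching minimax lower bound of order $(M+1)(p\sqrt{\log\gamma}+\log\gamma)/\rho$. It holds for large $\gamma$ when $\rho/p$ is small and this quantity is at most $\sqrt\gamma$, even if the pre-change distribution is known. In that range, unless the additive term dominates, protection against all stationary dependence costs only a constant factor.

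**Keywords:** change-point detection, high-dimensional data, long memory, minimax delay.

## 1. Introduction

An online detector must react quickly to a change and rarely stop without one. For independent observations with known distributions, this tradeoff has been understood since Page (1954) and Lorden (1971). Lai (1998) extended the theory to dependent data with a specified likelihood. In applications such as the monitoring of brain connectivity, the dependence is unknown and the dimension may exceed the number of observations. A slow stationary fluctuation can then resemble a change in the network.

Most work on monitoring a large covariance matrix assumes independent observations. Examples are the bootstrap procedure of Avanesov (2019), the subspace detectors of Xie, Xie and Moustakides (2020), the grid method of Moen (2025), the shrinkage CUSUM of Malinas et al. (2025) and the spectral statistics of Bao et al. (2026).

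The closest work is Li and Li (2023), who allow a non-Gaussian linear model with spatial and temporal dependence. Their ARL approximation requires $M$-dependence and a trace condition that excludes strong spatial dependence. It also needs a training sample, from which $M$ and a variance are estimated. Some restriction on the model is needed: changes cannot be detected consistently among general stationary ergodic processes (Ryabko, 2010), and linear processes with unrestricted innovations form a very rich class (Bickel and Bühlmann, 1996).

We ask whether any of that restriction has to fall on the dependence. For observations $X_1,X_2,\ldots\in\mathbb R^p$ with constant mean, consider

$$
\begin{aligned}
H_0&:\ \operatorname{Cov}(X_s,X_t)\text{ depends only on }s-t,\qquad\text{against}\\
H_1&:\ \operatorname{Cov}(X_t)\text{ changes from }\Sigma_0\text{ to }\Sigma_1\ne\Sigma_0\text{ after an unknown time }\tau .
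\end{aligned}\tag{1.1}
$$

The null hypothesis includes long memory, strong factors, and periodic and nonergodic processes. The variance of a test statistic cannot be estimated consistently over this class.

Under a log-Sobolev condition on the innovations, we obtain three results. First, a single stopping rule controls the ARL under all of $H_0$, in every dimension (Theorem 1). Second, its delay on $M$-dependent data has a bound that adapts to $M$ and to both covariance matrices, with no trace condition (Theorem 2). Finally, over covariance matrices of bounded norm and in the range described in the abstract, this delay has the minimax order jointly in $M$, $p$, $\gamma$ and the size of the change (Theorem 3 and Corollary 1).

The rule checks whether many disjoint sets of frequencies report the same change. Several ingredients have precedents:

- Nearly uncorrelated frequency components are used for testing by Dwivedi and Subba Rao (2011) and Subba Rao (2018).
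- Inference from heterogeneous groups is studied by Ibragimov and Müller (2010).
- Cross inner products of estimates appear in Li and Chen (2012) and Kim and Ramdas (2024).
- The auxiliary filter in Section 5.2 adapts the reproducing filters of Harchaoui et al. (2015) and Ostrovskii (2024).

The main difficulty is that frequency bands of a non-Gaussian process are dependent, while the statistic has degree four and involves $p^2$ covariance entries. We overcome it with dimension-free small-ball and chaos estimates that need only orthogonality of the bands.

Section 2 defines the rule, Section 3 states its properties and Section 4 concludes. Proofs are in the Appendix.

## 2. Methodology

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $|\cdot|$ for the Euclidean norm of a vector or array. Positive constants $c,C$ may change between occurrences and depend only on $\kappa$ below. Throughout, $\gamma\ge e^3$ and $b=\log\gamma$.

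### 2.1 Modeling spatial and temporal dependence

We use the linear model of Li and Li (2023),

$$X_t=\mu+\Gamma_tZ,\qquad Z=(z_1,z_2,\ldots)^T,\tag{2.1}$$

where $\Gamma_t$ has $p$ square-summable rows. Both $\mu$ and the $\Gamma_t$ are unknown.

**(A1).** The $z_a$ are independent with mean zero and variance one. For a known $\kappa$ and all smooth $f$ with $\mathrm Ef(z_a)^2=1$,
$$\mathrm E\{f(z_a)^2\log f(z_a)^2\}\le2\kappa\,\mathrm Ef'(z_a)^2 .$$

After standardization, (A1) covers Gaussian and uniform variables, finite Gaussian location mixtures, and all nonconstant Lipschitz functions of a Gaussian variable. The $z_a$ may be skewed and need not be identically distributed. Discrete and heavy-tailed laws are excluded.

Under $H_0$ we assume only (2.1) and (A1). The next condition is used only to bound the delay.

**(A2).** For some $M\ge0$, $\operatorname{Cov}(X_s,X_t)=0$ when $|s-t|>M$. There are autocovariance functions $\Sigma_0(\cdot)$ and $\Sigma_1(\cdot)$, vanishing beyond lag $M$, such that $\operatorname{Cov}(X_s,X_t)$ equals $\Sigma_0(s-t)$ for $s,t\le\tau$ and $\Sigma_1(s-t)$ for $s,t>\tau+M$. With $\Sigma_i=\Sigma_i(0)$, we have $\mathrm E|X_t-\mu|^2\le\operatorname{tr}(\Sigma_0+\Sigma_1)$ for all $t$.

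Under (A2), put
$$\Delta=\Sigma_1-\Sigma_0,\qquad \Omega=\sum_{i=0}^1\sum_{|h|\le M}\Sigma_i(h)\Sigma_i(h)^T .$$

### 2.2 Test statistic

Fix positive integers $J$ and $K$, with $K$ a multiple of 8. Let $m=4KJ$, and let $L$ be the smallest integer $L\ge2$ with $2^L\ge(mLp)^{14}$. Thus $L\asymp\log(mp)$. Put $n=mL$ and $H=27n$.

The test uses $2H$ consecutive observations, relabeled $X_1,\ldots,X_{2H}$. Let $\bar X$ be their average and $\mathcal E=\sum_t|X_t-\bar X|^2$.

*Bands.* Take the probability density on the circle proportional to $\{\sin(6m\omega)/\sin(\omega/2)\}^{2L}$, and convolve it with the indicator of $[-2\pi/(3m),2\pi/(3m)]$. Rescale the result to $\hat g(\omega)=\sum_{|u|<12n}g_ue^{\mathrm iu\omega}$ with $\sum_ug_u^2=1$. As checked in Section 5.1,

$$\hat g(\omega)^2\le12m\ \text{ for all }\omega,\qquad \hat g(\omega)^2\le12m\,4^{-L}\ \text{ for }\pi/m\le|\omega|\le\pi.\tag{2.2}$$

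For $1\le j\le2K$, *comb* $j$ consists of the $J$ frequencies
$$2\pi i/J+(2j-1)\pi/m,\qquad 0\le i<J.$$
List all these frequencies as $\omega_k$, $k\le2KJ$. The numbers $\pm\omega_k$ are distinct odd multiples of $\pi/m$ modulo $2\pi$. *Band* $k$ consists of the vectors

$$Y_{ks}=\sum_ug_ue^{-\mathrm i\omega_ku}(X_{13n+sm+u}-\bar X),\qquad Y'_{ks}=\sum_ug_ue^{-\mathrm i\omega_ku}(X_{H+13n+sm+u}-\bar X),\tag{2.3}$$

for $1\le s\le L$. The whole array $Y$ contains $n$ vectors in $\mathbb C^p$.

*Contrasts.* Each comb gives an estimate of a multiple of the change,
$$D_j=\operatorname{Re}\sum_{k\in\text{comb }j}\ \sum_{s=1}^L\big(Y'_{ks}Y_{ks}'^{*}-Y_{ks}Y_{ks}^*\big).$$
Define
$$\Xi=\big(\langle D_j,D_{K+j'}\rangle\big)_{j,j'\le K},\qquad U=\mathbf 1^T\Xi\mathbf 1 .$$

*Noise level.* Let $q_k=\sum_sY_{ks}^*Y'_{ks}$, and let $\bar q$ be the average of the $K$ largest $|q_k|$. Put
$$Q_0=\sum_k|q_k|^2+(K^{3/2}+\sqrt n)\,\bar q^{\,2},\qquad Q=Q_0+\mathcal E^2/(np)^2 .$$

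For a matrix $A$, let $\|A\|_\square$ be the maximum of $x^TAy$ over vectors with entries in $[-1,1]$. The test rejects $H_0$ if

$$U>\eta\Big\{\big\|\Xi-K^{-2}U\,\mathbf 1\mathbf 1^T\big\|_\square+\sqrt K\,Q\Big\}.\tag{2.4}$$

**Remark 2.1.** The first term on the right requires the combs to agree. In the proof, it handles the few directions in which the $D_j$ fluctuate most. The second term handles the remaining directions and the bias caused by fourth cumulants.

**Remark 2.2.** The semidefinite relaxation of $\|\cdot\|_\square$ lies between $\|\cdot\|_\square$ and $2\|\cdot\|_\square$ (Alon and Naor, 2006). Using it in (2.4) gives a polynomial-time test with the same proofs.

**Proposition 1.** *Assume (2.1), (A1) and $H_0$. There is $\eta=\eta(\kappa)$ such that, for all $p$, $J$ and $K$, the probability of (2.4) is at most $Ce^{-cK}$.*

We fix this $\eta$ from now on.

**Proposition 2.** *Assume (2.1), (A1) and (A2), with $\tau=H$ and $\Delta\ne0$. For a sufficiently large $C$, suppose that*
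$$n\ge(M+1)L^3(K^2+\sqrt n),\qquad n\|\Delta\|_F^2\ge C\{\sqrt K\operatorname{tr}\Omega+K\|\Omega\|\}.\tag{2.5}$$
*Then (2.4) holds with probability at least $1-Ce^{-K}$.*

### 2.3 Stopping rule

Let $K=8\lceil\eta'b\rceil$ for a sufficiently large $\eta'=\eta'(\kappa)$. At time $t$, apply (2.4) to the last $2H$ observations, for every $J\in\{1,2,4,\ldots\}$ with $H\le\min(t/2,\gamma)$. Raise an alarm if one of these tests rejects.

Let $T_0$ be the first alarm time, and put
$$T=\min(T_0,\lceil2\gamma\rceil).\tag{2.6}$$
The truncation serves only to convert a probability bound into a bound on the EDD. The inputs are $\gamma$ and $\kappa$.

## 3. Main Results

### 3.1 Average run length

Write $\mathrm P_\infty$ and $\mathrm E_\infty$ under $H_0$.

**Theorem 1.** *For every $p$ and every process satisfying (2.1), (A1) and $H_0$, the probability of an alarm at any given time is at most $\gamma^{-3}$, and*
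$$\mathrm E_\infty T\ge\gamma .$$

The process need not have a spectral density or decaying autocovariances, and its covariance matrix may have any spectrum.

**Remark 3.1.** Such false alarm bounds cannot be combined with short delays under fourth moments alone. Let independent Gaussian data change from covariance $I$ to $2I$ after time $\tau$, and suppose a rule stops by time $\tau+d$ with probability at least $3/4$.

These data are standard noise plus an independent Gaussian vector. Hence there is a fixed $v$, with $|v|^2\le4dp$, for which the rule stops by then with probability at least $1/2$ when the stacked data are $N(v,I)$.

Put $x=20\sqrt{dp}$ and $u=v/x$. Let $z_0$ equal each of $\pm x$ with probability $x^{-4}/2$, and otherwise take two symmetric values chosen to give variance one. With $G$ an independent standard Gaussian vector, $(I-uu^T)^{1/2}G+z_0u$ is white noise of the form (2.1), and its innovations have fourth moments at most 3. Given $z_0=x$, its law is within $0.1$ of $N(v,I)$ in total variation. The false alarm probability is therefore at least $c(dp)^{-2}$.

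### 3.2 Expected detection delay

Write $\mathrm P_\tau$ and $\mathrm E_\tau$ under a change at $\tau$. Let $\ell=(M+1)\log^3\{(M+1)bp\}$.

**Theorem 2.** *Assume (2.1), (A1), (A2) and $\Delta\ne0$. For a sufficiently large $C$, put*
$$H^*=C\left\{\frac{\operatorname{tr}(\Omega)\sqrt{b}+\|\Omega\|\,b}{\|\Delta\|_F^2}+\ell(b^2+\ell)\right\}.$$
*If $H^*\le\min(\tau,\gamma)$, an alarm is raised in $(\tau,\tau+H^*]$ with probability at least $1-\gamma^{-3}$. If $H^*\le\tau<2\gamma$, then*
$$\mathrm E_\tau(T-\tau\mid T>\tau)\le H^*+1 .$$

For bounded $M$, we have $\operatorname{tr}\Omega\asymp\|\Sigma_0\|_F^2+\|\Sigma_1\|_F^2$. The first term is then governed by the relative Frobenius size of the change, as in Li and Li (2023). The term with $\|\Omega\|$ matters only when $\operatorname{tr}\Omega/\|\Omega\|\lesssim\sqrt b$, which is the case of strong spatial dependence.

### 3.3 Lower bound

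Let $\mathcal A(M,\rho)$ be the class of alternatives satisfying (2.1), (A1) and (A2) with $\|\Sigma_0\|,\|\Sigma_1\|\le2$ and $\|\Delta\|_F^2\ge\rho$. Put
$$d^*=(M+1)\,\frac{p\sqrt{\log\gamma}+\log\gamma}{\rho}.$$
Let $M'=\lfloor M/2\rfloor+1$. Let $\mathrm P^\circ$ be the law of $X_t=M'^{-1/2}\sum_{l=0}^{M'-1}\epsilon_{t-l}$, where the $\epsilon_t$ are independent $N(0,I_p)$.

**Theorem 3.** *There are absolute constants $c,\gamma_0>0$ with the following property. Let $\gamma\ge\gamma_0$, $0<\rho\le cp$ and $n_0\le\gamma/2$. For any stopping rule $T'$ with ARL at least $\gamma$ under $\mathrm P^\circ$, there are $\tau\ge n_0$ and a Gaussian alternative in $\mathcal A(M,\rho)$, with pre-change law $\mathrm P^\circ$, such that*
$$\mathrm E_\tau(T'-\tau\mid T'>\tau)\ge c\min(d^*,\sqrt\gamma).$$

For $M=0$, the factor $p/\rho$ corresponds to the fixed-level testing rate of Cai and Ma (2013).

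On $\mathcal A(M,\rho)$ we have $\Omega\preceq8(2M+1)I$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Let $\gamma\ge\gamma_0$, $0<\rho\le cp$, $\ell(b^2+\ell)\le d^*\le\sqrt\gamma$ and $Cd^*\le n_0\le\gamma/2$. The minimax EDD over $\mathcal A(M,\rho)$ and $\tau\ge n_0$ has order $d^*$. This holds whether the constraint $\mathrm{ARL}\ge\gamma$ is imposed under $\mathrm P^\circ$ alone or under every process satisfying (2.1), (A1) and $H_0$. The rule (2.6) attains this order without knowing $M$ or $\rho$.*

In particular, a pre-change sample of the same order as the delay suffices, even when it is much smaller than $p$.

## 4. Conclusion

In the linear model with log-Sobolev innovations, false alarms in covariance monitoring can be controlled without assuming or estimating any decay of dependence. In the range of Corollary 1, this leaves the order of the optimal delay unchanged.

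The results have several limits. Condition (A1) is stronger than the moment condition of Li and Li (2023). The constants $\eta$ and $\eta'$ have not been evaluated numerically. The delay is bounded only under (A2), and we do not claim that the additive term in Theorem 2 is optimal.

## 5. Appendix: Technical Details

### 5.1 Preliminaries

We use four known results. The first three hold under (A1).

**(F1)** If $f$ is $\sigma$-Lipschitz, then $\mathrm P\{f(Z)-\mathrm Ef(Z)\ge t\}\le\exp\{-t^2/(2\kappa\sigma^2)\}$. In particular, the $z_a$ are uniformly sub-Gaussian. They also satisfy $\operatorname{Var}f(z_a)\le\kappa\,\mathrm Ef'(z_a)^2$ (Ledoux, 2001).

**(F2)** For symmetric trace-class $A$ and $x>0$,
$$|Z^TAZ-\operatorname{tr}A|\le C(\sqrt x\,\|A\|_F+x\|A\|)$$
with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013; infinite matrices follow by truncation). For $x\ge1$, this gives $|BZ|^2\le Cx\|B\|_F^2$ with the same probability.

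**(F3)** For a polynomial $f$ of degree at most four in finitely many $z_a$, and $q\ge2$,
$$\|f-\mathrm Ef\|_{L^q}\le C\sum_{d=1}^4\sum_{\mathcal J}q^{|\mathcal J|/2}\|\mathrm E\nabla^df\|_{\mathcal J}.$$
Here $\mathcal J$ ranges over the partitions of $\{1,\ldots,d\}$. The norm $\|\cdot\|_{\mathcal J}$ is the supremum of the contraction with Euclidean unit tensors, one for each block of $\mathcal J$ (Adamczak and Wolff, 2015, Theorem 1.4).

**(F4)** For positive semidefinite matrices, $\|S^{1/2}-\tilde S^{1/2}\|_F^2\le\|S-\tilde S\|_1$ (Powers and Størmer, 1970).

*Proof of (2.2).* The ratio $|\sin(6m\omega)|/\{12m|\sin(\omega/2)|\}$ is at most $\pi/(12m|\omega|)$, and it is at least $2/\pi$ on $|\omega|\le\pi/(12m)$. So the density has mass at most $4(\pi/8)^{2L}\le2^{-L}$ outside $|\omega|\le\pi/(3m)$. The convolution therefore lies in $[0,1]$, is at most $2^{-L}$ for $|\omega|\ge\pi/m$, and is at least $1/2$ for $|\omega|\le\pi/(3m)$. Its mean square is at least $1/(12m)$. ∎

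**Lemma 1.** *Let $A_1,\ldots,A_r$ be finite symmetric matrices with mutually orthogonal ranges, and let $x_j=Z^TA_jZ$.*

*(a) For weights $w_j\ge0$, not all zero, with probability at least $1-\exp\{-c(\sum w_j)^2/\sum w_j^2\}$,*
$$\sum_jw_j\mathbf 1\{|x_j|\ge c\|A_j\|_F\}\ge c\sum_jw_j .$$

*(b) If $r$ is a multiple of 4 and every $\operatorname{tr}A_j=0$, then with probability at least $1-3e^{-cr}$,*
$$\sum_j|x_j-y|>cry\qquad\text{for all }y>0 .$$

*Proof.* We first show that $v=\operatorname{Var}(z_a^2)\ge c$. Let $f(z)$ be $2z$ clipped to $[-1,1]$. Then $|z-f(z)|\le|z^2-1|$, and (F1) gives
$$\operatorname{Var}f(z_a)\le4\kappa\,\mathrm P(|z_a|\le1/2)\le9\kappa v.$$
Hence $1\le(1+3\sqrt\kappa)\sqrt v$. It follows that
$$\operatorname{Var}(Z^TAZ)=2\sum_{a\ne a'}A_{aa'}^2+\sum_aA_{aa}^2\operatorname{Var}(z_a^2)\ge c\|A\|_F^2 .$$

(a) Normalize each nonzero $A_j$ to $\|A_j\|_F=1$. Then $\mathrm Ex_j^2\ge c$, and $\mathrm Ex_j^4\le C(\mathrm Ex_j^2)^2$ by (F2). The Paley–Zygmund inequality gives $\mathrm P(|x_j|\ge2c_1)\ge2c_2$.

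Since $\mathrm E|A_jZ|^2=1$, with probability at least $c_2$ we have both $|x_j|\ge2c_1$ and $|A_jZ|\le c_2^{-1/2}$. On that event, $Z$ is at distance at least $c$ from $\{z:|z^TA_jz|\le c_1\}$.

Let $h_j$ be this distance truncated at 1, with $h_j=1$ if $A_j=0$. Then $\mathrm Eh_j\ge c$ and $h_j\le\mathbf 1\{|x_j|\ge c_1\|A_j\|_F\}$. Moreover, $h_j$ is a 1-Lipschitz function of the projection of $Z$ on the range of $A_j$. By orthogonality, $\sum w_jh_j$ is $(\sum w_j^2)^{1/2}$-Lipschitz. Apply (F1).

(b) Split the indices into equal halves, with $\|A_j\|_F\le s$ in the first and $\|A_j\|_F\ge s$ in the second. By (F2), the sum of the $x_j$ over the first half is at most $Crs$, except with probability $2e^{-r}$. Pair the indices of the second half. By (a), the sum of $|x_j-x_{j'}|$ over the pairs is at least $crs$, except with probability $e^{-cr}$.

Suppose both bounds hold and $\sum|x_j-y|\le\varepsilon ry$, with $y>0$ and $\varepsilon\le1/4$. The first bound gives $y\le Cs$, and the second gives $cs\le\varepsilon y$. This is impossible for small $\varepsilon$. ∎

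Call an array indexed as in (2.3) *orthogonal* if

- it is linear in finitely many $z_a$,
- $\mathrm E(yy'^T)=0$ for any two of its vectors, equal or not, and
- $\mathrm E(yy'^*)=0$ for vectors in different bands.

**Lemma 2.** *(a) Let $Y^0$ be an array linear in $Z$, for which each matrix required to vanish above has trace norm at most $\delta>0$. There is an orthogonal array $\tilde Y$ with the same matrices $\mathrm E(yy'^*)$ within bands, such that $|Y^0-\tilde Y|^2\le CKn^2\delta$ with probability at least $1-2e^{-K}$.*

*(b) Suppose $|Y|^2\le n\bar{\mathcal E}$ and $|Y-\tilde Y|^2\le Cn^42^{-L}\bar{\mathcal E}$ for some $\bar{\mathcal E}$. Then the statistics of the two arrays satisfy*
$$\|\Xi-\tilde\Xi\|_\square+|Q_0-\tilde Q_0|\le C\bar{\mathcal E}^2/(np)^2 .$$

*Proof.* (a) In real coordinates, write $Y^0=S^{1/2}OZ$, where $O$ has orthonormal rows. Let $\tilde S$ be the covariance obtained after multiplying the bands by independent uniform phases. This removes exactly the matrices required to vanish, so $\|S-\tilde S\|_1\le Cn^2\delta$. Put $\tilde Y=\tilde S^{1/2}O'Z$, where $O'$ is a sufficiently close finitely supported approximation of $O$ with orthonormal rows. Apply (F4) and (F2).

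(b) Both $\sum_j\|D_j\|_F$ and $\sum_k|q_k|$ are at most $|Y|^2$. The corresponding sums of differences are at most $(|Y|+|\tilde Y|)|Y-\tilde Y|$. So the left side is at most
$$Cn^{3/2}(|Y|+|\tilde Y|)^3|Y-\tilde Y|\le Cn^52^{-L/2}\bar{\mathcal E}^2 .$$
Finally, $2^{L/2}\ge(np)^7$. ∎

List the real and imaginary parts of an orthogonal array as $B_iZ$, $i\le2n$. Then
$$D_j=\sum_{i\in\text{comb }j}w_iB_iZZ^TB_i^T,\qquad w_i=\pm1.$$
For a band $k$ and a real symmetric matrix $G$, define
$$R_k=\sum_{i\in k}B_i^TB_i,\qquad N_k=\|R_k\|_F^2=\sum_{i,i'\in k}\|B_iB_{i'}^T\|_F^2,\qquad A_k[G]=\sum_{i\in k}w_iB_i^TGB_i .$$
The $R_k$ have mutually orthogonal ranges.

Let $\mathcal V_k$ be the positive operator on symmetric matrices given by
$$\mathcal V_kG=\sum_{i,i'\in k}w_iw_{i'}(B_iB_{i'}^T)G(B_iB_{i'}^T)^T.$$
Then
$$\langle G,\mathcal V_kG\rangle=\|A_k[G]\|_F^2,\qquad\|\mathcal V_k\|_F\le N_k,\qquad\|A_k[G]\|\le N_k^{1/2}\|G\|_F.\tag{5.1}$$

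**Lemma 3.** *Take an orthogonal array and a subset of its combs. Over their bands, let $N\ge\sum N_k$, $\Lambda^2\ge\max N_k$ and $\mathcal V=\sum\mathcal V_k$. Put*
$$W=N+(K^{3/2}+\sqrt n)\Lambda^2 .$$
*Let $\Pi$ be an orthogonal projection on symmetric matrices, with kernel of dimension at most $K$ and $\|\Pi\mathcal V\Pi\|\le\theta$. With probability at least $1-e^{-K}$, the matrix with entries*
$$\big\langle D_j-\mathrm ED_j,\ \Pi(D_{K+j'}-\mathrm ED_{K+j'})\big\rangle,$$
*restricted to these combs, has $\square$-norm at most $C(\sqrt KW+K\theta)$.*

*Proof.* Fix one of the at most $4^K$ choices of row and column signs, and absorb the signs into the $w_i$. Let $\mathbf A(x,y)$ be the symmetric part of $\sum w_i(B_ix)(B_iy)^T$, summed over the row combs. Define $\mathbf A'$ in the same way from the column combs.

We must bound $f=\langle D,\Pi D'\rangle$, where $D$ and $D'$ are $\mathbf A(Z,Z)$ and $\mathbf A'(Z,Z)$ after centering. Put
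$$\mathsf T(x,y,x',y')=\langle\mathbf A(x,y),\Pi\mathbf A'(x',y')\rangle .$$

By orthogonality, contracting one of the first two indices of $\mathsf T$ with one of the last two gives zero. Together with the centering, this yields $\mathrm E\nabla^2f=0$. Also $\mathrm E\nabla^3f=0$, and $\nabla^4f$ is a sum of 24 index permutations of $\mathsf T$. With $e_a$ the coordinate vectors,
$$\mathrm Ef=\sum_a(\mathrm Ez_a^4-3)\,\mathsf T(e_a,e_a,e_a,e_a),$$
$$y^T\mathrm E\nabla f=2\sum_a\mathrm Ez_a^3\,\{\mathsf T(e_a,e_a,e_a,y)+\mathsf T(e_a,y,e_a,e_a)\}.$$

*The mean.* Let $\beta_a$ be the matrix with rows $(B_ie_a)^T$, for $i$ in the row combs. Define $\beta'_a$ from the column combs. Then $\|\mathbf A(e_a,e_a)\|_F\le\|\beta_a\|_F^2$, which is a diagonal entry of the sum of the corresponding $R_k$. So $\sum_a\|\beta_a\|_F^4\le N$. The same holds for $\beta'_a$, and hence $|\mathrm Ef|\le CN$.

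*The gradient.* By symmetry, it suffices to bound $\sum_a|\mathsf T(e_a,e_a,e_a,y)|$ for $|y|=1$. Write $\Pi=I-(I-\Pi)$. If $G_1,G_2,\ldots$ is an orthonormal basis of the kernel of $\Pi$, then by (5.1) the contribution of $I-\Pi$ is at most
$$\sqrt N\Big\{\sum_l\sum_a\langle G_l,\mathbf A'(e_a,y)\rangle^2\Big\}^{1/2}\le\sqrt{NK}\,\Lambda .$$

For the contribution of $I$, let $V$ have rows $w_i(B_iy)^T$, for $i$ in the column combs. Then $\|V\|_F^2\le\Lambda$. The singular value decomposition gives $V=V_1V_2^T$ with $\|V_1V_1^T\|_F=\|V_2V_2^T\|_F=\|V\|_F$, and
$$|\langle\mathbf A(e_a,e_a),\mathbf A'(e_a,y)\rangle|\le\|\beta_a\|_F\,\|\beta_aV_2\|_F\,\|V_1^T\beta'_a\|_F .$$
For the middle factor,
$$\sum_a\|\beta_aV_2\|_F^2\le\|V\|_F\sum_i\|B_iB_i^T\|_F\le\|V\|_F\sqrt{2nN}.$$
The numbers $\|V_1^T\beta'_a\|_F^2$ are the diagonal entries of $\sum_{i,i'}(V_1V_1^T)_{ii'}B_i^TB_{i'}$. The parts of this matrix from different pairs of bands $(k,l)$ are orthogonal. By Hölder's inequality for Schatten norms, each has squared Frobenius norm at most $\sqrt{N_kN_l}\,\|(V_1V_1^T)_{kl}\|^2$, where the subscript denotes the $(k,l)$ block. Thus
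$$\sum_a\|V_1^T\beta'_a\|_F^4\le\Lambda^2\|V\|_F^2.$$

Hölder's inequality with exponents $(4,2,4)$ bounds the contribution of $I$ by $(2n)^{1/4}\sqrt N\Lambda$. Therefore
$$|\mathrm E\nabla f|\le C(\sqrt K+n^{1/4})\sqrt N\Lambda.$$

*The fourth derivative.* The tensor $\mathsf T$ is a sum of blocks $\mathsf T_{kl}$, whose first two indices lie in the range of $R_k$ and whose last two lie in the range of $R_l$. By (5.1),
$$\|\mathsf T_{kl}\|_F^2=\operatorname{tr}(\mathcal V_k\Pi\mathcal V_l\Pi)\le N_kN_l.$$
Viewed as linear maps on matrices, $\Pi\mathbf A$ and $\Pi\mathbf A'$ have norm at most $\sqrt\theta$. Also $\|\mathbf A(x,y)\|_F\le\Lambda|x||y|$, and likewise for $\mathbf A'$. These facts give the following bounds.

| Partition | Bound on $\Vert\mathsf T\Vert_{\mathcal J}$ | Reason |
|---|---|---|
| $\{1234\}$ | $N$ | sum over blocks |
| a singleton and a triple | $\Lambda\sqrt N$ | block diagonal in $k$, or in $l$ |
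| $\{12\}\{34\}$ | $\theta$ | norms of the two maps |
| $\{1\}\{2\}\{34\}$ or $\{12\}\{3\}\{4\}$ | $\Lambda\sqrt\theta$ | one bilinear bound and one map norm |
| $\{13\}\{24\}$, $\{14\}\{23\}$, and refinements | $\Lambda^2$ | block diagonal in $(k,l)$ |

Apply (F3) with $q=3K$ and Markov's inequality. Except with probability $e^{-3K}$,
$$|f|\le C\big\{\sqrt KN+(K+\sqrt Kn^{1/4})\Lambda\sqrt N+K\theta+K^{3/2}\Lambda\sqrt\theta+K^2\Lambda^2\big\}\le C(\sqrt KW+K\theta).$$
A union bound over the signs completes the proof. ∎

### 5.2 Proof of Proposition 1

We may assume $K\ge1000$ and $\eta\ge1$. Put $r=\lfloor K/500\rfloor$. Below, "with high probability" means except with probability $Ce^{-cK}$. No constant depends on $\eta$.

**Step 1: removing spectral peaks.** Let $F$ be the matrix spectral measure of the process. Let $\mathbf T$ be the $m\times m$ matrix with entries $\operatorname{tr}\operatorname{Cov}(X_s,X_t)$. Compress $\mathbf T$ to the orthogonal complement of the constant vector. Let $u_1,\ldots,u_r$ be leading orthonormal eigenvectors of the compression, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_r=\lambda$.

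We claim that $\lambda\le2\mathcal E$ with high probability. Suppose $\lambda>0$, and let $\zeta\in\mathbb R^{rp}$ have blocks $\lambda_i^{-1/2}\sum_su_{is}X_s$. It is centered, and $\mathrm E|\zeta|^2=r$.

For $v=(v_1,\ldots,v_r)$, put $v(\omega)=\sum_{i,s}\lambda_i^{-1/2}u_{is}e^{-\mathrm is\omega}v_i$. Since $F\preceq(\operatorname{tr}F)I$,
$$\operatorname{Var}(v^T\zeta)=\int v(\omega)^*F(d\omega)v(\omega)\le\int|v(\omega)|^2\operatorname{tr}F(d\omega)=|v|^2 .$$
By (F2), $|\zeta|^2\ge r/2$ with high probability. Bessel's inequality gives $\mathcal E\ge\lambda|\zeta|^2$, which proves the claim.

Let $P$ project onto the span of the constant vector and $u_1,\ldots,u_r$. With $e(\omega)=(e^{\mathrm is\omega})_{s\le m}$, define a real filter $\phi$, supported on lags $|u|<m$, by
$$\hat\phi(\omega)=|Pe(\omega)|^2/m.$$
Then $0\le\hat\phi\le1$, $\hat\phi(0)=1$, and
$$\int\hat\phi\,d\omega=\frac{2\pi(r+1)}m,\qquad\int(1-\hat\phi)\operatorname{tr}F(d\omega)=\frac{\operatorname{tr}\{(I-P)\mathbf T\}}m\le\lambda .$$

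Let $X^0=X-\phi^{*L}*X$, where $\phi^{*L}$ is the $L$-fold convolution. This process is centered and covariance stationary. Since $(1-\hat\phi^L)^2\le L(1-\hat\phi)$, it satisfies $\mathrm E|X^0_t|^2\le L\lambda$. Let $Y^0$ be the array (2.3) with $X^0$ in place of $X-\bar X$. It involves only $X_1,\ldots,X_{2H}$.

Call band $k$ *bad* if $\hat\phi>1/2$ somewhere within $\pi/m$ of $\omega_k$, and *good* otherwise. Bernstein's inequality gives $|\hat\phi'|\le m$, so each bad band contributes at least $1/(16m)$ to $\int\hat\phi$. There are thus at most $101(r+1)$ bad bands.

For a good band, $|\hat g(\omega-\omega_k)|\hat\phi(\omega)^L\le\sqrt{12m}\,2^{-L}$ everywhere. By Parseval and Cauchy–Schwarz, each vector of $Y-Y^0$ in such a band has squared norm at most $12m4^{-L}\mathcal E$.

By (2.2), Lemma 2(a) applies to $Y^0$ with $\delta=12m2^{-L}L\lambda$. It gives an orthogonal array $\tilde Y$. If $\lambda=0$, take $\tilde Y=Y^0=0$.

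Set the bad bands to zero in $Y$ and $\tilde Y$. This can only decrease $Q_0$, and it does not affect combs without bad bands. Lemma 2(b), with $\bar{\mathcal E}=\mathcal E$, shows that with high probability

$$\tilde Q_0\le CQ,\qquad\|\Xi-\tilde\Xi\|_\square\le CQ\quad\text{on combs without bad bands}.\tag{5.2}$$

By stationarity, $\mathrm E\tilde D_j=0$ for every $j$.

**Step 2: the observed $Q$ bounds the population noise.** Let $\Lambda^2$ be the $r$th largest $N_k$ among the good bands. Put
$$N=\sum_{k\text{ good}}\min(N_k,\Lambda^2),$$
and define $W$ as in Lemma 3. We claim that, with high probability,
$$W\le CQ.\tag{5.3}$$
We may suppose $\Lambda>0$.

In band $k$, the stacked vectors $(\tilde Y_{ks})_s$ and $(\tilde Y'_{ks})_s$ have the same complex covariance $S_k$, and $N_k\le2\|S_k\|_F^2$. If $Z$ were Gaussian, Isserlis' formula would give $\mathrm E|\tilde q_k-\mathrm E\tilde q_k|^2=\|S_k\|_F^2$. Hence the real or the imaginary part of $\tilde q_k$ equals $Z^TA_kZ$ with $\|A_k\|_F^2\ge N_k/8$. The range of $A_k$ lies in that of $R_k$.

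Apply Lemma 1(a) with weights $w_k=\min(N_k,\Lambda^2)$. They satisfy $(\sum w_k)^2/\sum w_k^2\ge N/\Lambda^2\ge r$, so $\sum|\tilde q_k|^2\ge cN$ with high probability.

Apply it again with unit weights on the $r$ good bands of largest $N_k$. This shows that the average of the $K$ largest $|\tilde q_k|$ is at least $c\Lambda$. Now (5.2) gives (5.3).

Discard each comb containing a bad band or one of those $r$ bands. At most $K/2$ combs are discarded. Retain exactly $K/2$ row combs and $K/2$ column combs from the rest. This choice is deterministic. From now on, sums over combs and bands run over the retained ones. We have $\sum N_k\le N$ and $\max N_k\le\Lambda^2$.

**Step 3: directions of small variance.** Let $\alpha\ge1$ be a constant to be chosen, and put $\theta=\alpha W/\sqrt K$. Let $\mathbb G$ be the span of the eigenvectors of $\mathcal V$ with eigenvalues $\nu_i>\theta$. If $W=0$, then $\mathbb G=\{0\}$. Since $\|\mathcal V\|_F\le N\le W$,

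$$\dim\mathbb G\le\sum_{\nu_i>\theta}(\nu_i/\theta)^2\le K/\alpha^2.\tag{5.4}$$

Let $\Pi$ project onto $\mathbb G^\perp$. By Lemma 3, with high probability,

$$\big\|\big(\langle\tilde D_j,\Pi\tilde D_{K+j'}\rangle\big)\big\|_\square\le C\alpha\sqrt KW.\tag{5.5}$$

**Step 4: directions of large variance.** For $G\in\mathbb G$, put $|G|_{\mathcal V}=\langle G,\mathcal VG\rangle^{1/2}$. Any signed sum of the $\langle G,\tilde D_j\rangle$ is a centered quadratic form. By (5.1) and $\theta\ge K\Lambda^2$, its matrix has Frobenius norm $|G|_{\mathcal V}$ and operator norm at most
$$\Lambda\|G\|_F\le|G|_{\mathcal V}/\sqrt K.$$

Apply (F2) to the $2^K$ sign patterns and to a $1/2$-net of the unit $|\cdot|_{\mathcal V}$-sphere, of size at most $5^K$. With high probability,

$$\sum_j|\langle G,\tilde D_j\rangle|\le C_1\sqrt K\,|G|_{\mathcal V}\qquad\text{for all }G\in\mathbb G,\tag{5.6}$$

where the sum includes both row and column combs.

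Let $\hat G=(I-\Pi)\sum_{j'}\tilde D_{K+j'}$. By (5.6) and duality, $\mathcal V^{1/2}\hat G/(C_1\sqrt K)$ lies in the ellipsoid in $\mathbb G$ with semiaxes $\nu_i$. By a volume comparison and (5.4), this ellipsoid has a $\theta$-net of size at most
$$\prod_{\nu_i>\theta}(3\nu_i/\theta)\le\exp(2K/\alpha^2).$$

There is therefore a deterministic set $\mathcal N\subset\mathbb G$ of at most this size such that, on the event (5.6), some $G_0\in\mathcal N$ satisfies $|\hat G-G_0|_{\mathcal V}\le C_1\sqrt K\theta$. Applying (5.6) again,

$$\sum_j|\langle\hat G-G_0,\tilde D_j\rangle|\le C_1^2K\theta=C_1^2\alpha\sqrt KW.\tag{5.7}$$

For each $G_0\in\mathcal N$, apply Lemma 1(b) to the forms $\langle G_0,\tilde D_j\rangle$ over the $K/2$ row combs. Fix $\alpha=\alpha(\kappa)$ large enough for a union bound over $\mathcal N$. Then, with high probability,

$$\sum_{\text{rows }j}|\langle G_0,\tilde D_j\rangle-y|>cKy\qquad\text{for all }G_0\in\mathcal N,\ y>0.\tag{5.8}$$

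**Step 5: conclusion.** Suppose that (2.4) holds together with all the events above. Then $U>0$, $\sqrt KQ\le U/\eta$, and
$$\|\Xi-K^{-2}U\mathbf 1\mathbf 1^T\|_\square\le U/\eta.$$
Restrict the last bound to the retained combs and sum along rows. With $y=U/(2K)$, the bounds (5.2), (5.3) and (5.5) give
$$\sum_{\text{rows }j}|\langle\hat G,\tilde D_j\rangle-y|\le C\alpha U/\eta .$$
By (5.7), the same holds with some $G_0\in\mathcal N$ in place of $\hat G$. For large $\eta=\eta(\kappa)$, this contradicts (5.8). ∎

### 5.3 Proof of Proposition 2

Put
$$N=Cn\operatorname{tr}\Omega,\qquad\theta=Cn\|\Omega\|,\qquad\Lambda^2=CL(M+1)\operatorname{tr}\Omega .$$
The first condition in (2.5) implies $J>M$ and

$$L^2(K^2+\sqrt n)\Lambda^2\le CN.\tag{5.9}$$

**Reduction to an orthogonal array.** Let $Y^0$ be (2.3) with $\mu$ in place of $\bar X$. Its unprimed vectors use times up to $26n$, and its primed vectors use times after $28n$. The two groups are uncorrelated, with covariances determined by $\Sigma_0(\cdot)$ and $\Sigma_1(\cdot)$.

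Let $\bar{\mathcal E}=CKn\operatorname{tr}(\Sigma_0+\Sigma_1)$. By (F2), $\sum_t|X_t-\mu|^2\le\bar{\mathcal E}$ except with probability $2e^{-K}$. On that event, $\mathcal E\le\bar{\mathcal E}$, and (2.2) gives $|Y-Y^0|^2\le12nm4^{-L}\bar{\mathcal E}$.

Apply Lemma 2 with $\delta=12m2^{-L}\operatorname{tr}(\Sigma_0+\Sigma_1)$. Except with probability $Ce^{-K}$,

$$\|\Xi-\tilde\Xi\|_\square+|Q-\tilde Q_0|\le C\bar{\mathcal E}^2/(np)^2\le CK^2\operatorname{tr}\Omega\le CN.\tag{5.10}$$

**Moments.** The sum of $e^{-\mathrm i\omega_kh}$ over a comb vanishes unless $J$ divides $h$. Since $J>M$ and $\sum g_u^2=1$, we get $\mathrm E\tilde D_j=JL\Delta$. Also $\mathrm E\tilde q_k=0$.

Fix one half of the window, and write $f(\omega)=\sum_h\Sigma_i(h)e^{-\mathrm ih\omega}$ for its spectral density. Put $\pi_k(\omega)=\hat g(\omega-\omega_k)^2/m$. By (2.2), the sum of $\hat g^2/m$ over any $2\pi/m$-separated set is at most 13. The covariance at lag $d$ in band $k$ is
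$$S_k(d)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm id\vartheta}\sum_{\omega:\,m\omega\equiv\vartheta}\pi_k(\omega)f(\omega)\,d\vartheta .$$
For real symmetric $G$, Parseval and Cauchy–Schwarz give

$$\sum_{s,s'\le L}\|GS_k(s-s')\|_F^2\le\frac{13n}{2\pi}\int\pi_k\|Gf\|_F^2\,d\omega.\tag{5.11}$$

Summed over the two halves, the left side bounds $N_k$ when $G=I$. It also bounds $\|A_k[G]\|_F^2$, because each half contributes
$$\tfrac12\sum_{s,s'}\operatorname{tr}\{GS_k(s-s')GS_k(s'-s)\}$$
to that quantity.

Now use $\sum_k\pi_k\le13$, $\int\pi_k=2\pi/m$ and $\sup_\omega\|f\|_F^2\le(2M+1)\operatorname{tr}\Omega$. From (5.11),
$$\sum_kN_k\le N,\qquad\|\mathcal V\|\le\theta,\qquad\max_kN_k\le\Lambda^2 .$$

**The noise level.** Write $\operatorname{Re}\tilde q_k=Z^TA_kZ$. These matrices have trace zero, orthogonal ranges and $\|A_k\|_F^2\le N_k$. The imaginary parts are treated identically. Each bound below fails with probability at most $Ce^{-K}$.

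Apply (F2) with $x=CKL$ to the at most $(2m)^K$ signed sums of $K$ of these forms. This shows that the average of the $K$ largest $|\tilde q_k|$ is at most $CL\Lambda$.

Next, put $t=C\Lambda\sqrt{K+L}$. By (F2), the convex set $\{z:\max_k|A_kz|\le t\}$ has probability at least $1-e^{-K}$. On this set, the function $\{\sum_k(z^TA_kz)^2\}^{1/2}$ is $2t$-Lipschitz, by orthogonality. Its second moment is at most $CN$, so a Lipschitz extension from that set has median at most $C\sqrt N$. By (F1),
$$\sum_k|\tilde q_k|^2\le C\{N+K(K+L)\Lambda^2\}.$$
With (5.9) and (5.10), these bounds give $Q\le CN$.

**The signal.** Put $\mathcal R=\sqrt KN+K\theta$. By (F2) and a union bound over signs,
$$\sum_j|\langle\Delta,\tilde D_j-\mathrm E\tilde D_j\rangle|\le C\|\Delta\|_F(\sqrt{K\theta}+K\Lambda)\le C\|\Delta\|_F\sqrt{\mathcal R}.$$
Combine this with (5.9), (5.10) and Lemma 3 for $\Pi=I$. Since $KJL=n/4$,
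$$\varepsilon:=\big\|\Xi-(JL)^2\|\Delta\|_F^2\,\mathbf 1\mathbf 1^T\big\|_\square\le C\big(n\|\Delta\|_F\sqrt{\mathcal R}+\mathcal R\big).$$

We have $U\ge n^2\|\Delta\|_F^2/16-\varepsilon$, while the right side of (2.4) is at most $\eta(2\varepsilon+C\mathcal R)$. So (2.4) holds once $n^2\|\Delta\|_F^2\ge C\mathcal R$. This is the second condition in (2.5). ∎

### 5.4 Proof of Theorem 1

At most $1+\log_2\gamma$ tests are made at each time. By Proposition 1, a large $\eta'$ makes their total rejection probability at most $\gamma^{-3}$. Hence
$$\mathrm P_\infty(T=\lceil2\gamma\rceil)\ge1-2\gamma^{-2}\ge1/2,$$
and $\mathrm E_\infty T\ge\gamma$. ∎

### 5.5 Proof of Theorem 2

Put $n_1=\ell(b^2+\ell)$. If $n=xn_1$ with $x\ge1$, then
$$(M+1)L^3\le C\ell(1+\log x)^3.$$
The first condition in (2.5) therefore holds whenever $n\ge Cn_1$.

The value of $n$ at $J=1$ is at most $Cn_1$, and doubling $J$ multiplies $n$ by a bounded factor. So some dyadic $J$ satisfies (2.5) and has $H\le H^*$.

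If $H^*\le\min(\tau,\gamma)$, this test is made at time $\tau+H$. By Proposition 2, it fails to reject with probability at most $\gamma^{-3}$, for large $\eta'$.

If also $\tau<2\gamma$, then $\mathrm P_\tau(T>\tau)\ge1/2$. Indeed, the proof of Proposition 1 uses only observations inside the tested window, so it applies before the change. Thus the EDD is at most
$$H^*+2\lceil2\gamma\rceil\gamma^{-3}\le H^*+1.$$
In the remaining case $\gamma<H^*\le\tau$, the truncation gives $T-\tau\le\gamma+1\le H^*+1$. ∎

### 5.6 Proof of Theorem 3

**Reduction to a test.** We follow the argument of Lai (1998). Let $d\le\sqrt\gamma/2$ be a positive integer. There is $\tau\ge n_0$ with $\mathrm P^\circ(T'>\tau)>0$ and
$$\mathrm P^\circ(T'\le\tau+d\mid T'>\tau)\le2d/\gamma\le e^{-b/2}.$$
Otherwise, summing survival probabilities over blocks of length $d$ would give an ARL below $n_0+\gamma/2\le\gamma$.

Put $S_{st}=(1-|s-t|/M')_+/M'$. The symbol of this Toeplitz operator lies in $[0,1]$. For $\Psi\succ0$, replace $(\epsilon_t)_{t>\tau}$ by a centered Gaussian sequence, independent of the earlier terms, with
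$$\operatorname{Cov}(\epsilon_s,\epsilon_t)=\mathbf 1\{s=t\}I+S_{st}(\Psi-I).$$
The resulting process satisfies (A2), with $\Sigma_0=I$ and $\Delta=c_M(\Psi-I)$. Here
$$c_M=M'^{-1}\sum_{s,t=1}^{M'}S_{st}\in[2/3,1].$$

Let $s_1\ge\cdots\ge s_d$ be the eigenvalues of a $d\times d$ section of $S$. They lie in $[0,1]$ and sum to $d/M'$. After an orthogonal transformation in time, the first $d$ new $\epsilon_t$ have the law of
$$\zeta_j=\sqrt{s_j}\,x_j+\sqrt{1-s_j}\,y_j,$$
where the $x_j\sim N(0,\Psi)$ and $y_j\sim N(0,I)$ are independent.

Conditionally on $T'>\tau$, stopping by time $\tau+d$ is a randomized test based on $\zeta$, of size at most $e^{-b/2}$. For a prior on $\Psi$, let $\mathcal D$ be the Kullback–Leibler divergence of the mixture law of $\zeta$ from its null law. By data processing, the average power is at most

$$2(\mathcal D+\log2)/b.\tag{5.12}$$

Any alternative with power at most $1/2$ has EDD at least $d/2$. If a choice of $d$ below equals zero, the corresponding bound follows from EDD $\ge1$.

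**The term $b/\rho$.** Take $\Psi=(1+\frac32\sqrt{\rho/p})I$. This alternative belongs to $\mathcal A(M,\rho)$, and $\mathcal D\le C\rho\sum s_j^2\le C\rho d/M'$. By (5.12), the power is at most $1/2$ for
$$d=\lfloor c\min(M'b/\rho,\sqrt\gamma)\rfloor.$$

**The term $p\sqrt b/\rho$.** Let $\nu=\lfloor p^2/(18\rho)\rfloor$, which exceeds a large multiple of $p$. Let $\nu\Psi^{-1}$ be Wishart with identity scale and $\nu+p+1$ degrees of freedom.

The variable $\|\Psi^{-1}-I\|_F^2$ is a Gaussian polynomial of degree four with mean at least $p^2/\nu$. By hypercontractivity and the Paley–Zygmund inequality, it exceeds $p^2/(2\nu)$ with probability at least an absolute constant $2c_0$.

The eigenvalues of $\Psi$ lie in $[1/2,2]$ with probability at least $1-c_0$, by the standard bounds on the singular values of a Gaussian matrix (Davidson and Szarek, 2001). On both events,
$$\|\Delta\|_F^2\ge p^2/(18\nu)\ge\rho.$$
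So the prior gives mass at least $c_0$ to $\mathcal A(M,\rho)$.

Given $x_1,\ldots,x_t$, the posterior mean of $\Psi$ is
$$\hat\Psi_t=\frac{\nu I+\sum_{j\le t}x_jx_j^T}{\nu+t}\succeq\frac\nu{\nu+t}I .$$
The predictive law of $x_{t+1}$ is the mixture of $N(0,\sigma\hat\Psi_t)$ over $\sigma=(\nu+t)/\chi^2_{\nu+t+2}$.

The entries of $\Psi-I$ have mean zero and variance at most $2/(\nu-2)$. Therefore
$$\mathrm E\|\hat\Psi_t-I\|_F^2=\mathrm E\langle\hat\Psi_t-I,\Psi-I\rangle=\frac t{\nu+t}\mathrm E\|\Psi-I\|_F^2\le\frac{Ctp^2}{\nu(\nu+t)} .$$

By convexity, the $(t+1)$th term in the chain rule for $\mathcal D$ can only increase if we condition on $x_1,\ldots,x_t$ and $\sigma$. For $0\le s\le1$ and $u>-1$,
$$su-\log(1+su)\le\frac{s^2u^2}{2\min(1,1+u)}.$$
Apply this to the eigenvalues of $\sigma\hat\Psi_t-I$. The term is then at most
$$
\begin{aligned}
Cs_{t+1}^2\frac{\nu+t}\nu\,\mathrm E\big\{\max(1,\sigma^{-1})\|\sigma\hat\Psi_t-I\|_F^2\big\}
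&\le Cs_{t+1}^2\frac{\nu+t}\nu\Big\{\mathrm E\|\hat\Psi_t-I\|_F^2+\frac p{\nu+t}\Big\}\\
&\le Cs_{t+1}^2\Big(\frac{tp^2}{\nu^2}+\frac p\nu\Big).
\end{aligned}
$$

Since the $s_j$ are decreasing, $\sum_jjs_j^2\le(\sum_js_j)^2$. Hence $\mathcal D\le C(x^2+x)$, where $x=d\rho/(M'p)$.

Take $d=\lfloor c\min(M'p\sqrt b/\rho,\sqrt\gamma)\rfloor$. For small $c$ and large $\gamma_0$, the bound (5.12) is at most $c_0/2$. Some member of $\mathcal A(M,\rho)$ therefore has power at most $1/2$. Taking the larger of the two lower bounds proves the theorem. ∎
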